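# Short Proofs for Oracle-Efficient Online Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Han, Qian and Rakhlin (2024) proved that a black-box offline estimator can be turned into an online estimator by a learner who never sees the outcomes. We give simpler proofs of their main upper bound and of its computational counterpart.

1. *Statistical complexity.* Their main theorem bounds the error of Version Space Averaging by the minimum of two quantities, which they obtain by two separate arguments. We write the error as one double sum of products. Bounding either factor and summing out the other gives both quantities, with explicit constants and no auxiliary lemma.
2. *Computational complexity.* Their efficient reduction for conditional density estimation passes through three intermediate learning problems. We replace it by a direct reduction that samples one covariate from each block of rounds and runs the base algorithm once.

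## 1 Introduction

An estimation instance consists of a covariate space $\mathcal X$, an outcome space $\mathcal Y$, a value space $\mathcal Z$, a probability kernel $\mathcal K$ from $\mathcal Z$ to $\mathcal Y$, and a class $\mathcal F$ of maps $\mathcal X\to\mathcal Z$. An unknown $f^\star\in\mathcal F$ generates the outcome at covariate $x^t$ as $y^t\sim\mathcal K(f^\star(x^t))$, and accuracy is measured by a loss $\mathsf D$ on $\mathcal Z$. Classification, regression and conditional density estimation all take this form.

An *offline* estimator has to be accurate on the covariates it has already seen. An *online* estimator has to be accurate on the next covariate, which an adversary may choose. Foster, Han, Qian and Rakhlin (2024), henceforth FHQR, showed how to obtain the second guarantee from the first. This paper simplifies their arguments. Numbered references to FHQR follow the April 2024 arXiv version.

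### 1.1 The Protocol: Oracle-Efficient Online Estimation

We recall the model of FHQR.

**Definition 1.1 (Offline estimation oracle).** An offline oracle with parameter $\beta\ge0$ maps each history $(x^s,y^s)_{s<t}$ to a function $\hat f^t:\mathcal X\to\mathcal Z$, not necessarily in $\mathcal F$. However the covariates are chosen, almost surely

$$
\sum_{s<t}\mathsf D\big(\hat f^t(x^s),f^\star(x^s)\big)\le\beta\qquad\text{for all }t\le T. \tag{1}
$$

> **Protocol 1: Oracle-Efficient Online Estimation.** For $t=1,\dots,T$:
> 1. The oracle hands $\hat f^t$ to the learner.
> 2. Knowing $\beta$, $x^{1:t-1}$ and $\hat f^{1:t}$, the learner announces a distribution $\mu^t$ over estimators.
> 3. Nature sees $\mu^t$ and picks $x^t$. The outcome $y^t$ goes to the oracle only.

A learner that follows this protocol is called *oracle-efficient*. Its online estimation error is

$$
\mathbf{Est}(T):=\sum_{t=1}^T\mathbb E_{f\sim\mu^t}\big[\mathsf D(f(x^t),f^\star(x^t))\big].
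$$

### 1.2 Contributions

**Statistical complexity.** The main upper bound of FHQR (their Theorem 3.1) states that Version Space Averaging achieves

$$
\mathbf{Est}(T)\le O\big(C_{\mathsf D}(\beta+1)\min\{\log|\mathcal F|,\ |\mathcal X|\log T\}\big), \tag{2}
$$

where $C_{\mathsf D}$ is the constant in the triangle inequality for $\mathsf D$. We prove this for the same algorithm under the same hypotheses (Theorem 3.1). Once $\mathcal F$ is listed in a suitable order, the two terms in the minimum come from the same inequality, with rows and columns exchanged. We also check that neither logarithm can be removed (Proposition 3.1).

**Computational complexity.** For conditional density estimation, FHQR convert any online estimator with an exponential tail bound into an oracle-efficient one, with polynomial overhead (their Theorem 4.2). We give a simpler conversion (Theorem 4.1). It uses no delayed feedback, no averaging of oracle outputs and no parallel copies of the base algorithm. Its error bound is slightly better, and its overhead is an additive $O(T)$.

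## 2 Preliminaries

**Definition 2.1 (Metric-like loss).** A loss $\mathsf D:\mathcal Z\times\mathcal Z\to[0,1]$ is metric-like, with constant $C_{\mathsf D}\ge1$, if it is symmetric, vanishes on the diagonal, and satisfies

$$
\mathsf D(z_1,z_2)\le C_{\mathsf D}\big(\mathsf D(z_1,z_3)+\mathsf D(z_3,z_2)\big)\qquad\text{for all }z_1,z_2,z_3.
$$

**Additional notation.** Logarithms are natural unless a base is shown. For densities $p,q$ we write $\mathsf D_{\mathsf H}^2(q,p)=\frac12\int(\sqrt q-\sqrt p)^2$ and $\mathsf D_{\mathsf{KL}}(q\,\|\,p)=\int q\log(q/p)$. The loss $\mathsf D_{\mathsf H}^2$ is metric-like with constant $2$, and it is at most the total variation distance.

**Paper organization.** Section 3 contains the main theorem and its complete proof. Section 4 presents the efficient reduction, and Section 5 concludes. Related work and the remaining proofs are in the appendix.

## 3 Statistical Complexity of Oracle-Efficient Online Estimation

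### 3.1 Algorithm and Minimax Upper Bound

The algorithm is that of FHQR. It keeps every function that the oracle has not yet contradicted and plays one of them uniformly at random.

> **Algorithm 1: Version Space Averaging (FHQR).** In round $t$, receive $\hat f^t$, form
> $$\mathcal F_t=\Big\{f\in\mathcal F:\ \sum_{\tau<s}\mathsf D\big(\hat f^s(x^\tau),f(x^\tau)\big)\le\beta\ \text{ for all }s\le t\Big\},$$
> and announce $\mu^t=\mathrm{Unif}(\mathcal F_t)$.

The algorithm reads only past covariates and oracle outputs, so it is oracle-efficient.

**Theorem 3.1 (Main upper bound).** *For every instance with finite $\mathcal F$, every metric-like loss and every offline oracle with parameter $\beta\ge0$, Algorithm 1 almost surely satisfies*

$$
\mathbf{Est}(T)\le(2C_{\mathsf D}\beta+1)\cdot\min\big\{\log|\mathcal F|,\ |\mathcal X|(1+\log T)\big\}.
$$

**Proof.** Fix a run on which (1) holds. Put $B=2C_{\mathsf D}\beta+1$ and $\ell_t(f)=\mathsf D(f(x^t),f^\star(x^t))$. If $f\in\mathcal F_t$, then $f$ and $f^\star$ both have total loss at most $\beta$ against $\hat f^t$ on $x^{1:t-1}$. The triangle inequality and $\ell_t(f)\le1$ give

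$$
\sum_{s\le t}\ell_s(f)\le B\qquad\text{for all }f\in\mathcal F_t. \tag{3}
$$

The sets $\mathcal F_t$ decrease and contain $f^\star$, so we can list $\mathcal F$ as $f_1=f^\star,f_2,f_3,\dots$ with every $\mathcal F_t$ an initial segment. Define two matrices by

$$
p_{tk}=\frac{\mathbb 1\{f_k\in\mathcal F_t\}}{|\mathcal F_t|},
\qquad
q_{tk}=\frac{\mathbb 1\{f_k\in\mathcal F_t\}\,\ell_t(f_k)}{B},
$$

and let $n_t=|\{s\le t:x^s=x^t\}|$.

- Each row of $p$ sums to $1$. A nonzero entry $p_{tk}$ is repeated in columns $1,\dots,k$ of its row. Hence $p_{tk}\le1/k$.
- Each column of $q$ sums to at most $1$, by (3) at the last $t$ with $f_k\in\mathcal F_t$. A nonzero entry $q_{tk}$ is repeated in its column at every $s\le t$ with $x^s=x^t$. Hence $q_{tk}\le1/n_t$.

Now bound either factor and sum out the other. Since $q_{t1}=0$,

$$
\frac{\mathbf{Est}(T)}{B}=\sum_{t,k}p_{tk}\,q_{tk}\le\min\bigg\{\sum_{k=2}^{|\mathcal F|}\frac1k,\ \ \sum_{t=1}^T\frac1{n_t}\bigg\}.
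$$

The first sum is at most $\log|\mathcal F|$. Each $x\in\mathcal X$ contributes at most $1+\frac12+\dots+\frac1T\le1+\log T$ to the second. ∎

For $T\ge2$ this is (2). The ordering of $\mathcal F$ depends on the whole run, but it appears only in a pathwise analysis, so adaptive covariates cause no difficulty.

**Comparison with the original proof.** FHQR also start from (3), and their proof is also elementary. Their Lemma E.1 then treats the two bounds separately. For $\log|\mathcal F|$, it regroups the error into a triple sum indexed by exit times and reduces this to the relative decrements $(|\mathcal F_t|-|\mathcal F_{t+1}|)/|\mathcal F_t|$. A logarithmic potential lemma (their Lemma D.1) controls these decrements. For $|\mathcal X|\log T$, it reweights by truncated visit counts and splits each sum at the first visit.

The proof above retains their exchange of summations and their use of visit counts. Ordering $\mathcal F$ replaces the time-varying weights $1/|\mathcal F_t|$ by the fixed weights $1/k$. As a result, we never track how fast the version space shrinks, no potential is needed, and one computation gives both bounds.

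**Remark 3.1.** The inequality $q_{tk}\le1/n_t$ says that $\ell_t(f)\le B/n_t$ for every $f\in\mathcal F_t$. The second bound therefore also holds for infinite $\mathcal F$, with any $\mu^t$ supported on $\mathcal F_t$.

### 3.2 Minimax Lower Bounds

Both harmonic sums in the proof reflect a real cost.

**Proposition 3.1.** *Let $d\ge1$ be an integer. In each case below there are an instance with $|\mathcal F|=2^d$ and $C_{\mathsf D}=1$, a covariate sequence, and an oracle with parameter $\beta$, such that every oracle-efficient learner obeys the stated bound for some $f^\star\in\mathcal F$.*

*(a) For any $\beta\ge0$ and $T$, with binary classification and $|\mathcal X|=d$,*

$$
\mathbb E[\mathbf{Est}(T)]\ge\tfrac12\min\{(\lfloor\beta\rfloor+1)d,\ T\}.
$$

*(b) For any integer $\beta\ge1$ and $T=\beta(2^d-1)$, with $|\mathcal X|=1$,*

$$
\mathbb E[\mathbf{Est}(T)]\ge\tfrac{\beta}{4}\log_2(1+T/\beta).
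$$

Part (a) is Theorem 3.2 of FHQR, and we use their construction. Part (b) adapts that construction to show that the factor $\log T$ in (2) cannot be dropped for general metric-like losses.

## 4 Computational Complexity of Oracle-Efficient Online Estimation

Algorithm 1 enumerates $\mathcal F$. We now give an efficient reduction for conditional density estimation, where $\mathcal Z=\Delta(\mathcal Y)$, $\mathcal K(z)=z$ and $\mathsf D=\mathsf D^2_{\mathsf H}$.

**Base algorithm.** As in FHQR, we are given an online estimator $\mathcal A$ that sees outcomes and has total runtime $\mathsf{Time}(\mathcal F,T)$. There are $R=R(T)\ge0$ and $C\ge1$ such that, for every $f^\star\in\mathcal F$, every adaptive choice of covariates and every $\delta\in(0,e^{-1})$, its outputs $g^t$ satisfy

$$
\sum_{t=1}^T\mathsf D^2_{\mathsf H}\big(g^t(x^t),f^\star(x^t)\big)\le R+C\log(1/\delta) \tag{4}
$$

with probability at least $1-\delta$. Storing a covariate, drawing a random index, and drawing an outcome from a conditional density each take constant time.

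Let $V\ge e$ bound all ratios $f(y\mid x)/f'(y\mid x)$ with $f,f'\in\mathcal F$. We first assume that

$$
\hat f^t(y\mid x)\le Vf^\star(y\mid x)\qquad\text{for all }t,x,y. \tag{5}
$$

This holds whenever the oracle's outputs lie in the convex hull of $\mathcal F$. The proof in FHQR uses such a bound implicitly when it compares KL divergence with Hellinger distance. Appendix D.2 shows how to remove it.

> **Algorithm 2: One sample per block.** Input: a block length $N$. For $j=1,2,\dots$, until round $T$ is over:
> 1. Play the current estimator $g^j$ of $\mathcal A$ throughout the block $I_j=\{(j-1)N+1,\dots,jN\}$.
> 2. At the start of round $jN+1$, receive $h^j:=\hat f^{jN+1}$.
> 3. Draw $s_j\sim\mathrm{Unif}(I_j)$, set $u^j=x^{s_j}$, and draw $v^j\sim h^j(u^j)$.
> 4. Give the example $(u^j,v^j)$ to $\mathcal A$.

**Theorem 4.1 (Efficient reduction).** *Under (4) and (5), for every $N\in\mathbb N$, Algorithm 2 is oracle-efficient and satisfies*

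$$
\mathbb E[\mathbf{Est}(T)]\le16\,C\log V\cdot\frac{\beta T}{N}+N(R+4C). \tag{6}
$$

*It runs in time $\mathsf{Time}(\mathcal F,T)+O(T)$, and each $\mu^t$ is a point mass. For a suitable $N$,*

$$
\mathbb E[\mathbf{Est}(T)]\le8\sqrt{C(R+4C)\,\beta T\log V}+R+4C. \tag{7}
$$

Theorem 4.2 of FHQR asserts error $\widetilde O\big(C\log V\cdot\beta T/N+N(R+C\log V)\big)$, with polynomial runtime and support size. This follows from (6). Their special case $R\le C'\log T$ follows from (7).

**Overview of the proof.** Because $s_j$ is uniform, the expected error on block $j$ is $N$ times the expected error of $g^j$ at $u^j$. For the same reason, (1) makes the oracle's expected error at $u^j$ at most $\beta/N$. Thus $\mathcal A$ receives at most $T/N$ outcomes, each nearly correct in distribution. One change of measure then transfers (4) to this stream. The full proof is in Appendix D.1.

Simulating outcomes and changing measure are ideas of FHQR. They simulate an accurate outcome for *every* covariate, which requires averaging $N$ future oracle outputs. This creates delayed feedback, which they handle with $N$ interleaved learners. Each of those learners repeatedly reruns $\mathcal A$ on resampled data. Algorithm 2 needs an accurate outcome only at a *random* covariate of the block, and a single oracle output provides that.

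## 5 Discussion

Both proofs use the offline guarantee by dividing a fixed error budget among several rounds. In Theorem 3.1 these are the $n_t$ visits to one covariate, and in Theorem 4.1 they are the $N$ rounds of a block.

We have not revisited the other results of FHQR. These concern memoryless learners, infinite classes, cryptographic hardness and decision making. The rate in (7) grows like $\sqrt T$, as theirs does, and we do not know whether an efficient reduction under (4) can avoid this.

## Appendix A: Additional Related Work

**Earlier proofs.** The model, Algorithm 1, inequality (3) and the theorems reproved here are due to FHQR. Theirs are the only earlier proofs of these theorems that we know of.

**Following a random survivor.** Harmonic sums are classical in the analysis of uniform play on a shrinking set. If one of $n$ experts is perfect, following a random expert who has not yet erred costs at most $\sum_{k=2}^n1/k$ mistakes in expectation. See Karlin and Peres (2017, Chapter 18) and the discussion in Brânzei and Peres (2018). This is the case of our first bound with $\beta=0$ and the indicator loss. The same mechanism underlies the randomized algorithm of Borodin, Linial and Saks (1992) for uniform task systems. The inequality $p_{tk}\le1/k$ is a form of this idea, and we do not claim it as new.

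**Sampling within blocks.** Freezing a strategy on a block and probing a random round is a standard device for learning with partial feedback (Awerbuch and Kleinberg, 2004). Yin, Qin and Zhang (2026, Appendix D.2) similarly pass one sampled example from a batch to an online regression oracle. In Algorithm 2 the random index has a second role: it also makes the offline oracle's label accurate.

## Appendix B: Technical Tools

The following comparison is standard (see Birgé and Massart, 1998). It is used only for Theorem 4.1.

**Lemma B.1.** *If densities $p,q$ satisfy $q\le Vp$ with $V\ge e$, then $\mathsf D_{\mathsf{KL}}(q\,\|\,p)\le8\log V\cdot\mathsf D^2_{\mathsf H}(q,p)$.*

**Proof.** Let $a=\sqrt{q/p}$ and $\phi(a)=2a^2\log a-a^2+1$. Then

$$
\mathsf D_{\mathsf{KL}}(q\,\|\,p)=\int p\,\phi(a),\qquad 2\mathsf D^2_{\mathsf H}(q,p)=\int p\,(a-1)^2 .
$$

For $a\le1$, the inequality $\log a\le a-1$ gives $\phi(a)\le(2a+1)(a-1)^2\le3(a-1)^2$. For $1\le a\le\sqrt V$, write $a^2=(a-1)^2+(2a-1)$ in the first term of $\phi$ to get

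$$
\phi(a)\le(a-1)^2\log V+2(2a-1)(a-1)-a^2+1=(3+\log V)(a-1)^2 .
$$

In both cases $\phi(a)\le4\log V\cdot(a-1)^2$. ∎

## Appendix C: Proofs from Section 3

**Proof of Proposition 3.1.** In both parts, outcomes are noiseless and $\mathcal F$ is identified with $\{0,1\}^d$. Draw $f^\star$ uniformly and divide time into epochs $j=1,\dots,d$. During epoch $j$, the oracle returns the first $j-1$ bits of $f^\star$, padded with zeros. The learner's view is then independent of bit $j$. In each round of epoch $j$, it therefore gets that bit wrong with probability $1/2$. A lower bound on average over $f^\star$ holds for some fixed $f^\star$.

(a) Take $\mathcal X=\{1,\dots,d\}$ and the indicator loss. Epoch $j$ presents the covariate $j$ exactly $m=\lfloor\beta\rfloor+1$ times. The oracle has observed the bits it reports, and its in-sample error is at most $m-1\le\beta$. After the last epoch, or on any other covariate sequence, it interpolates the observed labels. Each of the first $\min\{md,T\}$ rounds costs $1/2$ in expectation.

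(b) Take a single covariate and $\mathcal Z=\mathcal Y=\{0,1\}^d$. For $z\ne z'$, let $\mathsf D(z,z')=2^{-i}$, where $i$ is the first position at which they differ. This is a metric. Epoch $j$ has $\beta2^{j-1}$ rounds.

The oracle knows $f^\star$ after one observation. In epoch $j$ there are fewer than $\beta2^j$ past rounds, and its loss on each is at most $2^{-j}$, so (1) holds. A wrong bit $j$ costs the learner at least $2^{-j}$. Each of the $d=\log_2(1+T/\beta)$ epochs therefore costs at least $\beta/4$ in expectation. ∎

## Appendix D: Proofs from Section 4

### D.1 Proof of Theorem 4.1

The claims about oracle-efficiency, runtime and support are immediate from the algorithm. Let $Q$ be the law of the whole interaction. The base algorithm receives $J=\lceil T/N\rceil-1\le T/N$ examples. Put

$$
Z=\sum_{j=1}^J\mathsf D^2_{\mathsf H}\big(g^j(u^j),f^\star(u^j)\big).
$$

*Sampling.* The index $s_j$ is drawn after $g^j$, $h^j$ and the covariates of $I_j$ are determined. At most $N$ rounds follow block $J$. Averaging over $s_j$, and using (1) for the second inequality, gives

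$$
\mathbb E_Q[\mathbf{Est}(T)]\le N+N\,\mathbb E_Q[Z],
\qquad
\mathbb E_Q\big[\mathsf D^2_{\mathsf H}(h^j(u^j),f^\star(u^j))\big]\le\beta/N. \tag{8}
$$

*Change of measure.* Let $P$ be the law of the same interaction with one change: each $v^j$ is drawn from $f^\star(u^j)$. Under $P$, the algorithm $\mathcal A$ receives correctly distributed outcomes. Nature, the oracle and the indices $s_j$ together form an adaptive rule for choosing its covariates. So (4) applies, and since losses are nonnegative it also bounds the sum over the first $J$ examples.

Set $W=(Z-R)/C-1$. Taking $\delta=e^{-w-1}$ in (4) gives $P(W>w)\le e^{-w}$ for all $w>0$. Hence

$$
\mathbb E_P[e^{W/2}]\le1+\int_0^\infty\tfrac12e^{w/2}e^{-w}\,dw=2.
$$

The two laws differ only in the conditional distributions of the $v^j$, so by (5) the likelihood ratio exists and equals

$$
L=\frac{dQ}{dP}=\prod_{j=1}^J\frac{h^j(v^j\mid u^j)}{f^\star(v^j\mid u^j)}.
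$$

We have $\mathbb E_Q[e^{W/2}/L]\le\mathbb E_P[e^{W/2}]\le2$. Jensen's inequality then gives $\mathbb E_Q[W]\le2\log2+2\,\mathbb E_Q[\log L]$, which is the Donsker–Varadhan bound. By Lemma B.1, (5) and (8),

$$
\mathbb E_Q[\log L]=\sum_{j=1}^J\mathbb E_Q\big[\mathsf D_{\mathsf{KL}}(h^j(u^j)\,\|\,f^\star(u^j))\big]\le8\log V\cdot\frac{J\beta}{N}.
$$

Since $1+2\log2<3$, it follows that

$$
\mathbb E_Q[Z]\le R+3C+16\,C\log V\cdot\frac{J\beta}{N}.
$$

Substituting into (8), with $J\le T/N$ and $C\ge1$, proves (6). To obtain (7), take

$$
N=\max\Big\{1,\ \Big\lceil\sqrt{16\,C\beta T\log V/(R+4C)}\,\Big\rceil\Big\}.\qquad∎
$$

### D.2 Weakening the Assumptions

**Oracles that violate (5).** Suppose densities can be evaluated, and fix any $f_0\in\mathcal F$. Given an oracle output $h$ and a covariate, which we suppress from the notation, draw $y\sim h$. If $y$ lies in $A=\{h>4Vf_0\}$, redraw it from $f_0$. The resulting density is

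$$
h'=h\,\mathbb 1_{A^c}+h(A)f_0\le(4V+1)f_0\le5V^2f^\star .
$$

On $A$ we have $h>4f^\star$, so $(\sqrt h-\sqrt{f^\star})^2\ge h/4$ there. Hence $h(A)\le8\,\mathsf D^2_{\mathsf H}(h,f^\star)$. The total variation distance between $h'$ and $h$ is at most $h(A)$, so

$$
\mathsf D^2_{\mathsf H}(h',f^\star)\le2h(A)+2\,\mathsf D^2_{\mathsf H}(h,f^\star)\le18\,\mathsf D^2_{\mathsf H}(h,f^\star).
$$

With this modification, Theorem 4.1 holds for every oracle, with $(\beta,V)$ replaced by $(18\beta,5V^2)$. Only the constants change.

**Weaker base algorithms.** Online estimation is defined for adaptive covariates, and we used (4) in that form. Suppose instead that (4) is known only for covariate sequences fixed in advance, or that $\mathcal A$ outputs distributions over estimators from which we can only sample. For finite $\mathcal X$, the resampling device that FHQR adapt from Gonen, Hazan and Moran (2019) covers both cases.

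Fix a transcript $(x^t,\hat f^t)_{t\le T}$ satisfying (1) and (5). Let $\bar\mu^t$ be the law of the estimator played in round $t$ when Algorithm 2 is run on this transcript. This law depends only on $x^{1:t-1}$ and $\hat f^{1:t}$. Conditionally on the indices $s_j$, the covariates $u^j$ are fixed. The proof in Appendix D.1 therefore applies, with $Z$ averaged over the output distributions of $\mathcal A$. It shows that, on every such transcript, the error of $\bar\mu^1,\dots,\bar\mu^T$ is at most the right side of (6).

In round $t$, let the learner announce the empirical distribution of $M=\lceil T^2\log(2|\mathcal X|)\rceil$ independent draws from $\bar\mu^t$, each obtained by a fresh rerun. Condition on the past. By Hoeffding's maximal inequality, the expected maximum over $x\in\mathcal X$ of the empirical loss at $x$ minus its mean is at most $\sqrt{\log|\mathcal X|/(2M)}\le1/T$. So (6) increases by at most $1$. The support size is at most $M$, and the runtime is polynomial in $\mathsf{Time}(\mathcal F,T)$, $T$ and $\log|\mathcal X|$.
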